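\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts,bm}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gate}{\mathsf{G}}
\newcommand{\Lock}{\mathsf{L}}
\newcommand{\Home}{\mathcal{H}}

\begin{document}

\title{A Sharp Oracle Lower Bound for Computing Wasserstein Rate-Distortion-Perception Functions on Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Oracle Lower Bound for Wasserstein RDP Functions}
\institute{}
\maketitle

\begin{abstract}
The IAS-II algorithm of Chen, Chen, Niu and Wu computes the information Rate-Distortion-Perception (RDP) function by repeatedly solving an inner problem in which the reconstruction distribution is fixed. When this problem is solved exactly and without entropy regularization, the error after $n$ steps is at most $(\log N)/n$, where $N$ bounds the alphabet sizes. In this paper, we show that under a Wasserstein perception constraint this guarantee cannot be improved on large alphabets, not even by a constant factor. We consider every randomized scheme that accesses the transport cost only through $n$ calls to the exact unregularized inner solver. The scheme knows all other data, and each call returns the channel, an optimal transport plan and the multipliers. We prove that the minimax excess rate of the output channel is of order $(\log N)/n$ once $N$ exceeds a fixed polynomial in $n$. It equals $(1+o(1))(\log N)/n$ when $n\to\infty$ and $\log N/\log n\to\infty$. The same holds with polynomially many parallel calls per step and, with an extra factor $1/2$, for estimating the value of the RDP function. A separate example shows that the known bound for the entropy-regularized iteration is asymptotically attained by that iteration, for each fixed $n\ge2$ and regularization parameter at most $1/2$.
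\end{abstract}

\section{Introduction}

Rate-Distortion-Perception (RDP) theory describes how many bits are needed when a reconstruction must be close to the source both sample by sample and in distribution \cite{blau}. Its basic object, the information RDP function, is the minimum of a mutual information under a distortion constraint and a constraint on the law of the output. Closed forms are rare, so the function is usually evaluated numerically. We refer to \cite{chenkhisti,stavrou} for recent surveys.

Many numerical methods for discrete sources descend from the Blahut--Arimoto (BA) algorithm \cite{arimoto,blahut}. For $f$-divergence constraints, Serra, Stavrou and Kountouris \cite{serra} give alternating minimization schemes together with sufficient conditions for exponential convergence. For the Wasserstein metric, a barycenter formulation and a Sinkhorn-type method were developed in \cite{wbm,wbm2}. Building on the constrained BA algorithm \cite{cba}, Chen, Chen, Niu and Wu \cite{ias2} then proposed the IAS-II algorithm. Its inner iteration optimizes the channel and the transport plan for a fixed reconstruction distribution, and its outer iteration replaces that distribution by the new output law. With entropy regularization $\varepsilon$, they bound the error in the regularized objective after $n$ outer steps by
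\begin{equation}\label{eq:source}
\frac{\varepsilon C}{(1+\varepsilon)^n-1}\le\frac Cn,\qquad C\le\log N .
\end{equation}

Each outer step requires a full inner solve, so one would like to use fewer of them, and there are reasons to expect that this is possible. The outer iteration is a proximal point method for the Kullback--Leibler (KL) divergence, and the Euclidean proximal point method can be accelerated from $O(1/n)$ to $O(1/n^2)$ \cite{guler}. Larger steps and extrapolation are also standard ways to speed up BA and EM iterations \cite{matz,varadhan}.

Existing lower bounds do not decide the matter. Dragomir, Taylor, d'Aspremont and Bolte \cite{dragomir} show that the rate $1/n$ is optimal for Bregman first-order methods, with a divergence that is constructed together with the hard function. The closest work is by Aguirre and Ostrovskii \cite{aguirre}. For convex functions that are $1$-smooth relative to the entropy on a simplex of dimension $\Omega(n^2)$, they prove the lower bound $1/(4n+4)$ for deterministic first-order methods, which is a logarithmic factor below the upper bound. Both results choose the objective from a large class of convex functions. In the RDP problem the objective is a mutual information, the constraints come from two couplings with a common marginal, and one step solves a whole constrained problem.

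In this paper, we prove that the Wasserstein RDP problem nevertheless admits no acceleration of the outer iteration on large alphabets. We allow any randomized scheme that knows the source, the distortion measure and the two levels, and that learns about the transport cost through $n$ rounds of $J$ calls to the exact unregularized inner solver. For every integer $K\ge1$, the best worst-case excess rate $\mathcal E$ of such schemes on alphabets of size at most $N$ satisfies
\begin{equation}\label{eq:intro}
\frac{\log N-10(K+1)\log\big(100J(n+1)^2\big)}{(1+3/K)\,n+6}\;\le\;\mathcal E\;\le\;\frac{\log N}{n}.
\end{equation}
The upper bound is achieved by IAS-II with $\varepsilon=0$. Hence its exponent, its factor $\log N$ and its leading constant are all optimal when $n$ is large and $N$ is superpolynomial in $nJ$. The lower bound concerns this oracle model, and it does not restrict methods that read the cost matrix directly.

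Our hard instances are transportation networks that reveal one hidden part per round. Hiding coordinates behind increasing offsets is a classical device \cite{ny,guzman}, used on the simplex in \cite{aguirre}, and randomizing the hidden parts against parallel queries goes back to \cite{nem94}. We also penalize solutions with small support, as in lower bounds for the Frank--Wolfe method \cite{jaggi}. The new difficulty is that only a hard constraint is hidden. By submitting a very unbalanced distribution, a scheme can add an arbitrarily large linear term to the inner objective and try to force the solver through the whole network at once. The main part of the construction is a gadget that prevents this.

The rest of the paper has the following structure. Section~\ref{sec:rdp} recalls the RDP function. Section~\ref{sec:alg} describes IAS-II, its upper bound and the class of schemes. Section~\ref{sec:inst} constructs the hard instances. Section~\ref{sec:conv} proves the lower bound and then treats entropy regularization. Section~\ref{sec:concl} lists the questions that remain.

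\section{The RDP functions}\label{sec:rdp}

Let the source $X$ have a finite alphabet with letters $i$ and probabilities $p_i>0$, and let the reconstruction $\hat X$ have a finite alphabet with letters $j$. Throughout, both alphabets have at most $N$ letters, logarithms are natural, and $[m]=\{1,\dots,m\}$. We are given a distortion matrix $d_{ij}\ge0$ and a transport cost $c_{ij}\ge0$. For a channel $\bm w$, write $q_j=\sum_ip_iw_{ij}$ for its output law and $I(\bm w)$ for the mutual information.

\begin{definition}[The information RDP function \cite{blau,ias2}]
Given levels $D$ and $P$, a channel $\bm w$ and a plan $\bm\Pi\ge0$ form a \emph{feasible pair} if
\begin{subequations}\label{eq:feas}
\begin{align}
&\sum_j\Pi_{ij}=p_i,\qquad\sum_i\Pi_{ij}=q_j\qquad\text{for all }i,j,\\
&\sum_{i,j}p_iw_{ij}d_{ij}\le D,\qquad\sum_{i,j}\Pi_{ij}c_{ij}\le P.\label{eq:feasb}
\end{align}
\end{subequations}
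A channel is \emph{feasible} if it belongs to a feasible pair, and $R(D,P)$ is the minimum of $I(\bm w)$ over feasible channels.
\end{definition}

An instance is \emph{strictly feasible} if some feasible pair satisfies both inequalities in \eqref{eq:feasb} strictly. We say that $j$ \emph{sends} the mass $\Pi_{ij}$ to $i$.

\begin{remark}
Our costs take the values $0$ and $1$. Adding the same constant to $P$ and to all $c_{ij}$ does not change the feasible pairs, so these costs can be made geometric. The matrix $1+c_{ij}$ extends to a metric with values in $\{1,2\}$ on the disjoint union of the alphabets. Also, take orthonormal vectors $\bm e_i,\hat{\bm e}_j$ and put $x_i=\bm e_i$ and $\hat x_j=\zeta_j\hat{\bm e}_j-\frac12\sum_ic_{ij}\bm e_i$, with $\zeta_j$ chosen so that $\|\hat x_j\|^2=N$. Then $\|x_i-\hat x_j\|^2=N+1+c_{ij}$. The lower bound therefore holds both for the Wasserstein-1 metric of a finite metric space and for the squared Euclidean Wasserstein-2 metric.
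\end{remark}

\section{The IAS-II algorithm and general outer schemes}\label{sec:alg}

\subsection{The inner problem}

For a probability vector $\bm r$ with positive entries, put
\begin{equation}\label{eq:f}
f(\bm w,\bm r)=\sum_{i,j}p_iw_{ij}\log\frac{w_{ij}}{r_j}=I(\bm w)+\KL(\bm q\|\bm r).
\end{equation}
The \emph{inner problem} is to minimize $f(\bm w,\bm r)$ over feasible pairs. By strict convexity its optimal channel $\tilde{\bm w}(\bm r)$ is unique. In \cite{ias2} the term $\varepsilon\sum_{i,j}\Pi_{ij}\log\Pi_{ij}$ is added to the objective for numerical reasons. We take $\varepsilon=0$, which is the case that computes $R(D,P)$ itself, until Section~\ref{sec:reg}.

A strictly feasible instance has a feasible channel with positive entries. Since $x\log x$ has slope $-\infty$ at $0$, the entries of $\tilde{\bm w}(\bm r)$ are then positive as well. The constraints are linear, so a feasible pair is optimal if and only if there are multipliers $\bm u>0$, $\bm\alpha$, $\bm\beta$ and $\gamma,\lambda\ge0$ with
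\begin{subequations}\label{eq:kkt}
\begin{align}
&p_iw_{ij}=u_i\,r_j\,e^{\beta_j-\gamma d_{ij}},\label{eq:kkta}\\
&\alpha_i\le\beta_j+\lambda c_{ij},\quad\text{with equality if }\Pi_{ij}>0,\label{eq:kktb}\\
&\gamma\Big(\sum_{i,j}p_iw_{ij}d_{ij}-D\Big)=\lambda\Big(\sum_{i,j}\Pi_{ij}c_{ij}-P\Big)=0.\label{eq:kktc}
\end{align}
\end{subequations}
We call a feasible pair together with such multipliers an \emph{answer} to the query $\bm r$.

\subsection{The outer iteration}

IAS-II starts from the uniform distribution $\bm r^1$, sets $\bm w^k=\tilde{\bm w}(\bm r^k)$, and lets $\bm r^{k+1}$ be the output law of $\bm w^k$. The next statement is the case $\varepsilon=0$ of \eqref{eq:source}. We include the short argument, which follows \cite{ct,ias2}.

\begin{theorem}\label{thm:upper}
The channel $\bm w^n$ is feasible, and $0\le I(\bm w^n)-R(D,P)\le(\log N)/n$.
\end{theorem}

\begin{proof}
Let $\bm w$ be feasible and $\tilde{\bm w}=\tilde{\bm w}(\bm r)$, with output laws $\bm q$ and $\tilde{\bm q}$. First-order optimality on the convex set of feasible channels and the log-sum inequality give
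\begin{equation}\label{eq:pyth}
f(\bm w,\bm r)-f(\tilde{\bm w},\bm r)\ge\sum_ip_i\KL(\bm w_i\|\tilde{\bm w}_i)\ge\KL(\bm q\|\tilde{\bm q}).
\end{equation}
Apply this to an optimal channel with output law $\bm q^*$. By \eqref{eq:f},
\[
f(\bm w^k,\bm r^k)-R(D,P)\le\KL(\bm q^*\|\bm r^k)-\KL(\bm q^*\|\bm r^{k+1}).
\]
The right-hand sides for $k\in[n]$ sum to at most $\log N$. Finally, $f(\bm w^{k+1},\bm r^{k+1})\le I(\bm w^k)\le f(\bm w^k,\bm r^k)$, so each left-hand side is at least $I(\bm w^n)-R(D,P)$.\qed
\end{proof}

\begin{definition}[Outer schemes]\label{def:scheme}
An \emph{$(n,J)$-scheme} is a randomized algorithm, with no limit on its computation, that is given the alphabets and $\bm p,\bm d,D,P$, but not $\bm c$. In each of $n$ rounds it submits at most $J$ positive probability vectors, chosen from its random seed and the earlier rounds, and a solver returns an answer to each. It then outputs a channel $\hat{\bm w}$ and a number $\hat R$.

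Let $\mathcal E(n,J,N)$ be the infimum of all $E$ for which some $(n,J)$-scheme has the following guarantee: for every strictly feasible instance with alphabets of size at most $N$ and every solver, with probability at least $2/3$, the channel $\hat{\bm w}$ is feasible and $I(\hat{\bm w})\le R(D,P)+E$. Define $\mathcal E_{\rm val}(n,J,N)$ in the same way with the requirement $|\hat R-R(D,P)|\le E$.
\end{definition}

This class contains IAS-II and its variants with momentum, extrapolation, restarts or Anderson mixing. When the plan or the multipliers are not unique, the solver may return any valid choice. It has no such freedom in the channel, the output law or the objective value.

\section{The hard instances}\label{sec:inst}

Fix integers $n,J,K\ge1$ and set
\begin{gather*}
m=n+1,\qquad\Gamma=\lceil m/K\rceil,\qquad\Lambda=100Jm^2,\\
B=\Lambda^{2K+2},\qquad T_t=\Lambda^{2t+1}\quad(0\le t\le K).
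\end{gather*}
Assume $N>B^5$ and put $V=\lfloor N/(2mB^3)\rfloor$, so that $V\ge B$. Write each $k\in[m]$ as $k=(g(k)-1)K+t(k)$ with $g(k)\in[\Gamma]$ and $t(k)\in[K]$. Probabilities are expressed through a normalizing constant $\mu$ and through $\kappa=\mu/B$.

\subsection{The source and the distortion}

The letters are divided among \emph{stations}: the gates $\Gate_1,\dots,\Gate_\Gamma$, the locks $\Lock_1,\dots,\Lock_m$ and the terminal $\Lock_0$. They are arranged in the cycle
\[
\Lock_0\to\Gate_1\to\dots\to\Gate_\Gamma\to\Lock_m\to\Lock_{m-1}\to\dots\to\Lock_1\to\Lock_0,
\]
and $s^+$ denotes the station after $s$. The distortion is $0$ where stated below and $1$ everywhere else, in particular between different stations.

\begin{itemize}
\item The terminal has one source letter of probability $\mu$ and one reconstruction letter, with zero distortion between them.
\item A lock has $B$ source letters of probability $\kappa$, and the $b$-th of them forms its \emph{cell} $b$. It has $B^3V$ reconstruction letters called \emph{keys}. Every key has zero distortion with every cell.
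\item A gate has source letters $(b,l)\in[B]\times[V]$ of probability $\kappa/V$, and $\{b\}\times[V]$ is its \emph{cell} $b$. It has $V$ more source letters of probability $2\mu/V$, called \emph{blanks}. It has $B+V$ reconstruction letters: the \emph{doors} $b\in[B]$ and the \emph{labels} $l\in[V]$. The letter $(b,l)$ has zero distortion with door $b$ and with label $l$. A blank has zero distortion with all doors and labels.
\item Each gate or lock $s$ has one further source letter, of probability $\sigma_s\kappa$, and one further reconstruction letter, its \emph{bypass}, with zero distortion between the two. Here
\[
\sigma_{\Gate_g}=gT_K,\qquad\sigma_{\Lock_k}=g(k)T_K+T_{t(k)-1}.
\]
\end{itemize}

Every cell has probability $\kappa$, and each alphabet has at most $2mB^3V\le N$ letters. Since $T_K=B/\Lambda$ and $\Gamma\le m$, we have
\begin{equation}\label{eq:mu}
\sigma_s\kappa\le\frac{(\Gamma+1)\mu}{\Lambda},\qquad
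\frac1\mu=1+m+3\Gamma+\sum_s\frac{\sigma_s}{B}\le m+3\Gamma+1.03 .
\end{equation}

\subsection{The transport cost}

The \emph{home} $\Home_s$ of a station consists of its source letters other than blanks. The \emph{ports} of a gate or lock are its reconstruction letters other than labels. An \emph{arc} from $j$ to $i$ means that $c_{ij}=0$, and all other costs are $1$. The following arcs are always present:
\begin{enumerate}
\item from label $l$ of a gate to the $l$-th blank of that gate;
\item from every port of a gate or lock $s$ to all of $\Home_s$;
\item from the bypass of $s$ to all of $\Home_{s^+}$, and from the reconstruction letter of the terminal to all of $\Home_{\Gate_1}$;
\item from door $b$ of a gate $s$ to all of cell $b$ of $s^+$.
\end{enumerate}
For $k\in[m]$, the $k$-th \emph{secret} consists of a uniformly random key $j_k$ of $\Lock_k$ and a random set $Z_k$ of doors of $\Gate_{g(k)}$, called \emph{exits}. Each door of that gate belongs to $Z_k$ with probability $\Lambda^{-2t(k)}$, except that door $1$ of $\Gate_1$ always belongs to $Z_1$. All these choices are independent. The $k$-th secret adds the arcs
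\begin{enumerate}
\item[5.] from $j_k$ and from every door in $Z_k$ to all of $\Home_{\Lock_{k-1}}$.
\end{enumerate}
Let $\bm c^{(k)}$ be the cost with the arcs of types 1--4 and those of the first $k$ secrets.

Every $\bm c^{(k)}$ with $k\ge1$ has a feasible pair with $D=P=0$. In each gate, map $(b,l)$ to label $l$, and map the $l$-th blank to label $l$ or door $1$ with equal probabilities. Use any zero-distortion map elsewhere. Let the terminal send its mass to the cells of $\Gate_1$, let door $1$ of $\Gate_1$ send its mass to the terminal, and let all other mass stay in its station. Thus the instances are strictly feasible for all $D,P>0$. We take $D=P>0$ so small that
\begin{equation}\label{eq:eta}
\eta:=D+P\le\kappa/V .
\end{equation}
Lemma~\ref{lem:gap} imposes one more smallness condition, which does not depend on the secrets.

The idea of the construction is as follows. A mass $\mu$ has to travel around the cycle. It can skip the locks $\Lock_m,\dots,\Lock_k$ through the exits $Z_k$. However, the exits are few, and concentrating mass on a few doors costs about $\log V$ nats per unit of mass. Avoiding all exits therefore saves about $\mu\log V$ nats, which is close to $(\log N)/n$ for suitable parameters, but it requires every secret key. The inner problem charges more than $\log V$ per unit for a key that the scheme does not know, so it prefers the exits. A query cannot make unknown exits expensive without making almost all doors expensive, and the remaining doors can forward only $\kappa$ each.

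\section{Convergence Analysis}\label{sec:conv}

\subsection{Unregularized case}

We first study one inner problem and show that it reveals at most one new secret. We then compare the rates and treat the outer scheme.

Until the end of Lemma~\ref{lem:step}, fix $k\in[n]$, a query $\bm r$ and an answer to $\bm r$ for the cost $\bm c^{(k)}$. Write $\Gate=\Gate_{g(k)}$, $t=t(k)$, $T=T_t$ and $\sigma=\sigma_\Gate$. Let $\mathcal S$ be the set of stations from $\Gate^+$ to $\Lock_k$ along the cycle, both included. By the choice of the bypasses,
\begin{equation}\label{eq:sigma}
\sigma_{\Lock_k}=\sigma+T/\Lambda^2,\qquad\sigma_s\ge\sigma+T\quad\text{for }s\in\mathcal S\setminus\{\Lock_k\}.
\end{equation}
Put $a_s=\max_{i\in\Home_s}\alpha_i$. We use two consequences of \eqref{eq:kktb} repeatedly.
\begin{itemize}
\item[(P1)] If there is an arc from $j$ to $i$, then $\beta_j\ge\alpha_i$. In particular, $\beta_j\ge a_s$ if $j$ has arcs to all of $\Home_s$.
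\item[(P2)] If $j$ sends positive mass along an arc to $i\in\Home_s$, then $\beta_j=\alpha_i\le a_s$.
\end{itemize}
Let $F_s$ be the mass that the ports of $s$ send along arcs to $\Home_{s^+}$, and put $F=F_\Gate$.

\begin{lemma}\label{lem:flow}
The bypass of a gate or lock $s$ has output probability within $D$ of $\sigma_s\kappa$. Moreover, $|F_s-F|\le\eta$ for all $s\in\mathcal S$.
\end{lemma}

\begin{proof}
Positive distortion occurs with probability at most $D$, which gives the first claim. For the same reason, the total source and output probabilities of the stations from $\Gate^+$ to $s$ differ by at most $D$. This difference is the mass that the plan sends out of these stations minus the mass that it sends into them. Under $\bm c^{(k)}$, the only arcs that enter them go from $\Gate$ to $\Gate^+$, and the only arcs that leave them go from $s$ to $s^+$. The plan sends at most $P$ outside the arcs, so the difference is within $P$ of $F_s-F$.\qed
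\end{proof}

Summing \eqref{eq:kkta} over $i$ gives
\begin{equation}\label{eq:A}
q_j=r_je^{\beta_j}A_j,\qquad A_j=\sum_iu_ie^{-\gamma d_{ij}}.
\end{equation}
All keys of a lock have the same factor $A_j$. The factors of two doors may differ, but the next lemma bounds their ratio uniformly over all queries.

\begin{lemma}\label{lem:ratio}
For any two doors $b,z$ of $\Gate$, we have $A_b\le(3V/B)A_z$.
\end{lemma}

\begin{proof}
Let $U$ be the sum of $u_i$ over the blanks of $\Gate$. The only arc into the $l$-th blank comes from label $l$, so this label has output probability at least $2\mu/V-P$. The letters $(b',l)$ with $b'\in[B]$ contribute at most $\mu/V$ to it, and the letters at positive distortion contribute at most $D$. Hence the blanks contribute at least $\mu/V-\eta\ge\mu/(2V)$. The single letter $(b,l)$ contributes at most $\mu/(BV)$. By \eqref{eq:kkta}, the ratio of these two contributions gives $u_{(b,l)}\le2U/B$.

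Outside cell $b$ we have $d_{ib}\ge d_{iz}$, and $U\le A_z$. Therefore
\[
A_b\le A_z+\sum_{l=1}^Vu_{(b,l)}\le(1+2V/B)A_z\le(3V/B)A_z .
\]
\qed
\end{proof}

Call the $T/4$ doors of $\Gate$ with the largest weights $r_b$ the \emph{top doors}, breaking ties by index. Let $\rho$ be $r_{j_k}$ divided by the total weight of the keys of $\Lock_k$. We consider the condition
\begin{equation}\label{eq:typ}
Z_k\text{ contains a top door}\qquad\text{and}\qquad\rho\le\frac{\Lambda}{B^3V}.
\end{equation}

\begin{lemma}\label{lem:small}
If \eqref{eq:typ} holds, then $F<(\sigma+T/2)\kappa$.
\end{lemma}

\begin{proof}
Suppose that $F\ge(\sigma+T/2)\kappa$, and let $z\in Z_k$ be a top door. Recall that $\eta\le\kappa$ and $T\ge\Lambda^3$.

The bypass of $\Gate$ contributes at most $\sigma\kappa+D$ to $F$. Each door contributes at most $\kappa$, because it has arcs to only one cell of $\Gate^+$. The doors that are not top doors thus contribute at least $T\kappa/4-D\ge\kappa$. So one of them, say $b$, contributes at least $\kappa/B$. With (P2),
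\[
q_b\ge\mu/B^2,\qquad r_b\le r_z,\qquad\beta_b\le a_{\Gate^+}.
\]
By Lemma~\ref{lem:flow}, $F_s>0$ for every $s\in\mathcal S$. Some port $j$ of $s$ therefore sends mass along an arc to $\Home_{s^+}$, and $a_s\le\beta_j\le a_{s^+}$ by (P1) and (P2). Following the cycle, we obtain $\beta_b\le a_{\Lock_k}$. Hence
\begin{equation}\label{eq:keys}
\beta_j\ge\beta_b\quad\text{for every key $j$ of }\Lock_k.
\end{equation}

Only the bypass of $\Lock_k$ and the key $j_k$ contribute to $F_{\Lock_k}$. By Lemma~\ref{lem:flow} and \eqref{eq:sigma}, the key contributes at least $(T/2-T/\Lambda^2)\kappa-2\eta\ge\kappa$. Thus $q_{j_k}\ge\kappa$ and $\beta_{j_k}\le a_{\Lock_{k-1}}\le\beta_z$. The keys of $\Lock_k$ have total output probability at most $\mu+D\le2\mu$. With sums over these keys, \eqref{eq:A} and \eqref{eq:keys} give
\[
\frac1{2B}\le\frac{q_{j_k}}{\sum_jq_j}=\frac{r_{j_k}e^{\beta_{j_k}}}{\sum_jr_je^{\beta_j}}\le\rho\,e^{\beta_z-\beta_b}.
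\]
So $e^{\beta_z-\beta_b}\ge B^2V/(2\Lambda)$. Now \eqref{eq:A} and Lemma~\ref{lem:ratio} yield
\[
q_z=q_b\,\frac{r_z}{r_b}\,e^{\beta_z-\beta_b}\,\frac{A_z}{A_b}\ge\frac{\mu}{B^2}\cdot\frac{B^2V}{2\Lambda}\cdot\frac{B}{3V}=\frac{\mu B}{6\Lambda}>4\mu .
\]
This is impossible, since the cells and blanks of $\Gate$ have total probability $3\mu$, so that $q_z\le3\mu+D$.\qed
\end{proof}

Call a door $b$ of $\Gate$ \emph{blocked} if $\beta_b<a_{\Gate^+}$.

\begin{lemma}\label{lem:blocked}
If \eqref{eq:typ} holds, then $a_s\ge a_{s^+}$ for all $s\in\mathcal S\setminus\{\Lock_k\}$, and at most $T$ doors are blocked.
\end{lemma}

\begin{proof}
Let $j$ be the bypass of $s\in\mathcal S\setminus\{\Lock_k\}$. By \eqref{eq:sigma} and Lemma~\ref{lem:flow}, $q_j\ge(\sigma+T)\kappa-D$. It sends at most $F+\eta$ to $\Home_{s^+}$ and at most $P$ outside the arcs. By Lemma~\ref{lem:small}, it sends at least $T\kappa/2-2\eta>0$ to $\Home_s$. Thus $a_{s^+}\le\beta_j\le a_s$.

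Suppose that $\nu\ge1$ doors are blocked. Then $a_\Gate<a_{\Gate^+}$ by (P1). The bypass of $\Gate$ has $\beta_j\ge a_{\Gate^+}$, so by (P2) it sends nothing to $\Home_\Gate$. It therefore contributes at least $\sigma\kappa-\eta$ to $F$.

Let $b$ be blocked and let $i$ lie in cell $b$ of $\Gate^+$. Then $\alpha_i\le\beta_b<a_{\Gate^+}$. Apart from door $b$, the letters with an arc to $i$ are the ports of $\Gate^+$ and the bypass of $\Gate$. They all have $\beta_j\ge a_{\Gate^+}$, so they send nothing to $i$. Hence the blocked doors fill their cells, up to a total of $P$, and contribute at least $\nu\kappa-P$ to $F$. We obtain $(\sigma+\nu)\kappa-2\eta\le F<(\sigma+T/2)\kappa$, which gives $\nu\le T$.\qed
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:typ} holds and that no blocked door belongs to any $Z_{k'}$ with $k'>k$. Then the given answer is also an answer to $\bm r$ for each of the costs $\bm c^{(k+1)},\dots,\bm c^{(m)}$.
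\end{lemma}

\begin{proof}
Consider an arc from $j$ to $i$ added by a secret $k'>k$. Then $i\in\Home_{\Lock_{k'-1}}$ and $\Lock_{k'-1}\in\mathcal S$. There are two possibilities for $j$. It may be a port of a station $s\in\mathcal S$ that precedes $\Lock_{k'-1}$, and then $\beta_j\ge a_s$. Otherwise it is a door of $\Gate$ that is not blocked, and then $\beta_j\ge a_{\Gate^+}$. In both cases Lemma~\ref{lem:blocked} gives $\beta_j\ge a_{\Lock_{k'-1}}\ge\alpha_i$. So the inequalities in \eqref{eq:kktb} remain true when the costs of these arcs are lowered from $1$ to $0$. The pair stays feasible, and \eqref{eq:kkta} is unaffected.

It remains to check the equalities in \eqref{eq:kktb} and \eqref{eq:kktc}. If $\lambda=0$, they do not involve the cost. If $\lambda>0$, then $\alpha_i<\beta_j+\lambda$ on every new arc. By \eqref{eq:kktb} for $\bm c^{(k)}$, the plan vanishes on these arcs, so the equalities are unchanged.\qed
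\end{proof}

Next, we show that a low rate requires the last secret key. Put
\[
I^*=H(X)-\mu(3\Gamma\log V+m\log B),\qquad E^*=\frac{\log N-5\log B}{m+3\Gamma+2}.
\]

\begin{lemma}\label{lem:gap}
If $D=P>0$ is small enough, the following holds for all secrets with $\sum_{k=1}^m|Z_k|\le B/\Lambda$. For the cost $\bm c^{(m)}$ we have $R(D,P)\le I^*$, while every feasible pair in which $j_m$ sends at most $\mu/\Lambda$ to $\Home_{\Lock_n}$ satisfies $I(\bm w)>I^*+E^*$.
\end{lemma}

\begin{proof}
For the first claim, map cell $b$ of each gate to door $b$, each blank to a uniformly random label of its gate, and the cells of $\Lock_k$ to $j_k$. Map the remaining letters with zero distortion. This channel has rate $I^*$. It has a plan of zero cost: the labels fill the blanks, each bypass stays in its station, and the doors, the secret keys and the terminal send their mass to the next station.

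For the second claim, the pairs in question form compact sets that decrease, as $D=P\downarrow0$, to the corresponding set for $D=P=0$. The function $I$ is continuous and there are finitely many secrets. It is therefore enough to prove the strict inequality for $D=P=0$.

In that case every label has output probability $2\mu/V$, and the doors of a gate have total output probability $\mu$. Let $y_g\mu$ be the probability that $X$ is a blank of $\Gate_g$ and $\hat X$ is a door. Then $y_g\mu$ is also the probability that $X$ lies in a cell of $\Gate_g$ and $\hat X$ is a label. A door is compatible with $V$ cell letters and $V$ blanks, and a label with $B$ cell letters and $V$ blanks. By concavity of the binary entropy $h$, the doors and labels of $\Gate_g$ contribute to $H(X|\hat X)$ at most
\[
\mu\big[h(y_g)+\log V\big]+\mu\big[2h(y_g/2)+y_g\log B+(2-y_g)\log V\big].
\]
The keys of a lock contribute at most $\mu\log B$, and the other letters contribute nothing. Put $Y=\sum_gy_g$. The bound $h(y)\le y\log(e/y)$ and the convexity of $y\log y$ give
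\begin{equation}\label{eq:ent}
I(\bm w)-I^*\ge\mu\sum_{g=1}^\Gamma y_g\log\frac{Vy_g^2}{2e^2B}\ge\mu Y\log\frac{VY^2}{2e^2B\Gamma^2}.
\end{equation}

We now bound $Y$ from below. The source probability of $\Lock_0,\dots,\Lock_n$ exceeds the output probability of $\Lock_1,\dots,\Lock_n$ by $\mu$. The missing mass can only come from the bypass of $\Lock_m$, from $j_m$ and from the exits. By \eqref{eq:mu} and the hypothesis on $j_m$, the exits have total output probability at least $\mu-(\Gamma+2)\mu/\Lambda$. Their own cells supply at most $\kappa\sum_k|Z_k|\le\mu/\Lambda$ of it, and blanks supply the rest. Thus
\[
Y\ge1-(\Gamma+3)/\Lambda\ge1/2 .
\]
Since $V\ge N/(4mB^3)$ and $32e^2m^3\le B$, the last logarithm in \eqref{eq:ent} is at least $\log(N/B^5)>0$. Finally, $(m+3\Gamma+2)(\Gamma+3)/\Lambda\le1/8$, so \eqref{eq:mu} gives $\mu Y>1/(m+3\Gamma+2)$.\qed
\end{proof}

We can now bound the error of every outer scheme.

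\begin{theorem}\label{thm:main}
Let $n,J,K,N\ge1$ be integers, let $\Lambda=100J(n+1)^2$, and put
\[
\underline E=\frac{\log N-10(K+1)\log\Lambda}{(1+3/K)\,n+6}.
\]
For the schemes of Definition~\ref{def:scheme}, which call the exact unregularized inner solver,
\[
\underline E\le\mathcal E(n,J,N)\le\frac{\log N}{n},\qquad
\frac{\underline E}{2}\le\mathcal E_{\rm val}(n,J,N)\le\frac{\log N}{2n}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $\hat{\bm w}=\bm w^n$ and $\hat R=I(\bm w^n)-(\log N)/(2n)$. For the lower bounds we may assume $\underline E>0$, that is, $N>B^5$. Since $\Gamma\le n/K+1$, we have $E^*\ge\underline E$. Choose $D=P$ according to \eqref{eq:eta} and Lemma~\ref{lem:gap}, and fix a measurable choice $\mathsf A(\bm c,\bm r)$ of an answer for each of our costs and each query.

Given a scheme, draw the secrets independently of its seed. In the \emph{reference run}, every query $\bm r$ of round $k$ receives $\mathsf A(\bm c^{(k)},\bm r)$. Such a query depends only on the seed and the first $k-1$ secrets. Conditionally on these, $Z_k$ misses the top doors with probability at most
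\[
(1-\Lambda^{-2t})^{T/4}\le e^{-\Lambda/4}\le1/\Lambda,\qquad t=t(k),\quad T=T_t .
\]
By Markov's inequality, $\rho>\Lambda/(B^3V)$ with probability at most $1/\Lambda$. Now condition also on the $k$-th secret, which determines the blocked doors, and suppose that \eqref{eq:typ} holds. By Lemma~\ref{lem:blocked}, some blocked door lies in a later $Z_{k'}$ with probability at most $T\sum_{t'>t}\Lambda^{-2t'}\le2/\Lambda$. By Lemma~\ref{lem:step} and a union bound over the queries, the following event fails with probability at most $4nJ/\Lambda$:
\begin{itemize}
\item[(a)] every answer of the reference run is valid for both $\bm c^{(n)}$ and $\bm c^{(m)}$.
\end{itemize}
Let $\hat{\bm q}$ be the output law of the channel $\hat{\bm w}$ of the reference run. It is independent of $j_m$. Also, $\sum_k|Z_k|$ has mean at most $1+mB/\Lambda^2\le2mB/\Lambda^2$. By Markov's inequality, the events
\begin{itemize}
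\item[(b)] $\hat q_{j_m}\le\mu/\Lambda$,
\item[(c)] $\sum_k|Z_k|\le B/\Lambda$
\end{itemize}
fail with probabilities at most $\Lambda/(\mu B^3V)\le1/\Lambda$ and $2m/\Lambda$, respectively. The three failure probabilities sum to at most $7Jm/\Lambda<0.1$. We can thus fix secrets that satisfy (c) and for which (a) and (b) hold with probability at least $0.9$ over the seed.

For $\bm c\in\{\bm c^{(n)},\bm c^{(m)}\}$, let the solver return $\mathsf A(\bm c^{(k)},\bm r)$ in round $k$ whenever this is valid for $\bm c$, and $\mathsf A(\bm c,\bm r)$ otherwise. On the event (a), the runs on both instances coincide with the reference run. Let $R_n$ and $R_m$ be the two values of the RDP function.

On the events (a) and (b), Lemma~\ref{lem:gap} shows that for $\bm c^{(m)}$ the output $\hat{\bm w}$ is either infeasible or has rate above $R_m+E^*$. This proves the bound on $\mathcal E$.

A feasible pair for $\bm c^{(n)}$ is also feasible for $\bm c^{(m)}$, and in it $j_m$ sends at most $P\le\mu/\Lambda$ to $\Home_{\Lock_n}$. Lemma~\ref{lem:gap} therefore gives $R_n>R_m+E^*$. On the event (a), the common estimate $\hat R$ cannot be within $E^*/2$ of both values. The two success probabilities thus sum to at most $1.1$, so one of them is at most $0.55$. This proves the bound on $\mathcal E_{\rm val}$.\qed
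\end{proof}

\begin{corollary}\label{cor:main}
If $N\ge(100J(n+1)^2)^{40}$, then
\[
\frac{\log N}{8n+12}\le\mathcal E(n,J,N)\le\frac{\log N}{n}.
\]
If $n\to\infty$ and $\log N/\log(nJ)\to\infty$, then
\[
\mathcal E(n,J,N)=(1+o(1))\frac{\log N}{n},\qquad
\mathcal E_{\rm val}(n,J,N)=(1+o(1))\frac{\log N}{2n}.
\]
\end{corollary}

\begin{proof}
Take $K=1$ for the first claim and $K=\lceil(\log N/\log\Lambda)^{1/2}\rceil$ for the second.\qed
\end{proof}

\subsection{Entropy-regularized case}\label{sec:reg}

The regularized inner problem of \cite{ias2} minimizes
\[
f_\varepsilon(\bm w,\bm\Pi,\bm r)=f(\bm w,\bm r)+\varepsilon\sum_{i,j}\Pi_{ij}\log\Pi_{ij}
\]
over feasible pairs. Its exact solution depends slightly on the later secrets, so Theorem~\ref{thm:main} does not cover a regularized solver whose output is read with infinite precision. It does carry over when $\varepsilon$ is small compared with the precision.

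\begin{theorem}\label{thm:noise}
Suppose that each call returns only the matrix $(p_iw^\varepsilon_{ij})$, where $\bm w^\varepsilon$ is the optimal channel of the regularized inner problem, with independent noise uniform on $[-\tau,\tau]$ added to every entry. If $\varepsilon\log N\le(\tau/(10nJ))^2$, then both lower bounds of Theorem~\ref{thm:main} remain valid.
\end{theorem}

\begin{proof}
On plans with row sums $\bm p$, the quantity $\sum_{i,j}\Pi_{ij}\log\Pi_{ij}$ varies by at most $\log N$. Hence $f(\bm w^\varepsilon,\bm r)-f(\tilde{\bm w}(\bm r),\bm r)\le\varepsilon\log N$ for every $\bm r$. By \eqref{eq:pyth} and Pinsker's inequality, the two joint laws are at $\ell_1$ distance at most $(2\varepsilon\log N)^{1/2}$. Their noisy versions are thus at total variation distance at most $(2\varepsilon\log N)^{1/2}/(2\tau)\le1/(10nJ)$.

An $(n,J)$-scheme can therefore simulate the given one by adding the noise itself, and it loses at most $0.1$ in success probability. The proof of Theorem~\ref{thm:main} excludes every success probability above $0.55$, and $2/3-0.1>0.55$.\qed
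\end{proof}

Finally, we consider the regularized IAS-II iteration itself, with exact inner solutions $(\bm w^k,\bm\Pi^k)$ and uniform $\bm r^1$. An elementary example shows that \eqref{eq:source} is sharp, and that a fixed $\varepsilon>0$ does not reduce the worst-case excess rate of this iteration. The perception constraint is inactive in the example, and no claim is made about other schemes.

\begin{theorem}\label{thm:reg}
Fix $n\ge2$ and $0<\varepsilon\le1/2$, and let $S=\sum_{k=1}^n(1+\varepsilon)^{-k}$, so that $1<S<n$. There are instances with $N\to\infty$ on which
\begin{align*}
f_\varepsilon(\bm w^n,\bm\Pi^n,\bm r^n)-\min f_\varepsilon&\ge(1-o(1))\frac{\varepsilon\log N}{(1+\varepsilon)^n-1},\\
I(\bm w^n)-R(D,P)&\ge(1-o(1))\frac{\log N}{S}.
\end{align*}
\end{theorem}

\begin{proof}
Let the source be uniform on $M$ letters. The reconstruction alphabet consists of an erasure and of $W=\lceil M^{S-1}\log M\rceil$ copies of each source letter. Thus $N=MW+1$ and $\log N=(S+o(1))\log M$ as $M\to\infty$. A source letter has distortion $0$ with the erasure and with its own copies, and $1$ otherwise. Let $D=0$, $\bm c=0$ and $P=1$. Erasing every letter gives $R(D,P)=0$ and $\min f_\varepsilon\le-\varepsilon\log M$.

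The optimal plan is $\Pi_{ij}=p_iq_j$. By uniqueness and symmetry, $\bm w^k$ erases every letter with the same probability $\theta_k$ and otherwise outputs a uniformly random copy. Hence $I(\bm w^k)=(1-\theta_k)\log M$, and $\theta_k$ minimizes
\[
(1-\theta)\log M+\KL(\bm q\|\bm r^k)+\varepsilon\sum_jq_j\log q_j-\varepsilon\log M,
\]
where $\bm q$ is the output law for erasure probability $\theta$. Let $\xi_k$ be the logarithm of the ratio between the weights of the erasure and of one copy in $\bm r^k$. Then $\xi_1=0$, and setting the derivative to zero gives $\xi_{k+1}=(\xi_k+\log M)/(1+\varepsilon)$. So $\xi_{n+1}=S\log M$ and $\theta_n\le M^S/(MW)\le1/\log M$. This proves the second claim. Moreover,
\[
f_\varepsilon(\bm w^n,\bm\Pi^n,\bm r^n)-\min f_\varepsilon\ge I(\bm w^n)-\varepsilon\log N=\big(1/S-\varepsilon-o(1)\big)\log N,
\]
and $1/S-\varepsilon=\varepsilon/((1+\varepsilon)^n-1)$.\qed
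\end{proof}

\section{Conclusion}\label{sec:concl}

Among schemes that see the transport cost only through the exact unregularized inner solver, the outer iteration of IAS-II is optimal up to a constant factor once the alphabet size exceeds a fixed polynomial in $n$. For superpolynomial alphabets its leading constant is asymptotically optimal as well. A better worst-case guarantee in these regimes must come from using the cost matrix in some other way, or from additional structure in the problem.

Several questions remain. We have not optimized the exponent in Corollary~\ref{cor:main}, and the minimax error for small alphabets is not determined here. Our instances use small levels $D,P$ and unstructured costs, so they do not address costs on a line or a low-dimensional grid. The argument also needs a hidden cost, and it gives no lower bound for the total variation or KL perception measures.

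\end{document}
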